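# Inadmissibility of affine-invariant CFAR detectors in compound-Gaussian clutter, with application to STAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compound-Gaussian clutter, a constant false alarm rate (CFAR) is traditionally obtained from affine invariance. The standard example is the Adaptive Normalized Matched Filter (ANMF) built on Tyler's estimator. Shrinkage gives up this invariance and often improves detection, but the exact CFAR guarantee is lost and the gain depends on the covariance matrix. We prove that the invariance can be given up with neither drawback. For dimension $m\ge3$, $N>m$ secondary data and any false alarm probability, every affine-invariant detector is dominated by an exactly CFAR detector. The detection probability is strictly larger for all covariance matrices, textures and target amplitudes. The ratio of miss probabilities is unbounded: at signal-to-noise ratio $s$, that of an affine-invariant detector decays no faster than $s^{-(N-m+2)}$, whereas the dominating detector attains the optimal exponent $N$. We also identify the maximin detector. Finally, we show that the ANMF built on the sample covariance matrix is inadmissible in the model where it is uniformly most powerful invariant, and we discuss under-sampled Space-Time Adaptive Processing (STAP).

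## I. Introduction

An adaptive radar detector must control its false alarm probability without knowing the clutter covariance matrix. In heterogeneous clutter it must also ignore the unknown power, or texture, of each range cell. The usual solution is to make the detector invariant under linear transformations of the data and rescalings of the cells. The ANMF [1] combined with Tyler's Fixed-Point Estimator (FPE) [2], [3] has these invariances, and has become the benchmark CFAR detector for compound-Gaussian clutter [4].

The corresponding optimality theory has been developed within invariant classes. For Gaussian clutter, Kelly's detector [5] is a function of a two-dimensional maximal invariant [6], and Marden and Perlman [7] characterized the tests that are admissible among invariant tests in the real version of the problem. When only the cell under test has its own texture, the ANMF built on the Sample Covariance Matrix (SCM) is uniformly most powerful invariant (UMPI) [8]. We know of no result that compares these detectors with all CFAR detectors when textures are unknown.

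Pascal, Chitour and Quek [9] left the invariant class by shrinking the FPE towards the identity. They proved that their estimator is well defined and reported improved clutter rejection on STAP data. Large-dimensional approximations later provided a threshold and a shrinkage parameter [10]. These results give neither an exact false alarm probability nor an improvement for every covariance matrix. They raise a basic question: can one leave the invariant class, remain exactly CFAR, and detect better in every environment?

We show that the answer is yes for every affine-invariant detector. It is enough to single out one fixed target-free channel. This channel carries information about the textures that affine invariance discards.

Replacing the linear group by a triangular subgroup is Stein's idea. It underlies the covariance estimator of [11] and the known failures of invariant tests under the full linear group [12, Ch. 6 and 8]. We also use two classical tools: averaging likelihoods over orbits [13], and the separation argument behind complete class theorems such as [7]. The new step is a rigidity argument. If an optimal detector ignored the chosen channel, its decision would be unchanged when the cell under test is translated along any secondary vector. It would then ignore the cell under test altogether.

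Section II gives the model. Section III states and proves the main theorem, Section IV treats two STAP situations, and Section V concludes. Technical proofs are collected in the appendices.

Vectors and matrices are in boldface, and $^H$ is the conjugate transpose. Positive constants $c,C$ may depend on $m$, $N$, the detector and, locally uniformly, the data. They never depend on the signal-to-noise ratio (SNR) or on the weights $\mathbf w$ introduced below. We write $f\asymp g$ when $cg\le f\le Cg$.

## II. Background

We observe $\mathbf X=[\mathbf x_0,\dots,\mathbf x_N]$, where $\mathbf x_0\in\mathbb C^m$ is the cell under test:

$$\mathbf x_0=a\mathbf p+\sqrt{\tau_0}\,\mathbf c_0,\qquad \mathbf x_i=\sqrt{\tau_i}\,\mathbf c_i\quad(1\le i\le N).\tag{1}$$

The $\mathbf c_i$ are independent $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ vectors, and the steering vector $\mathbf p$ is known. The matrix $\boldsymbol\Sigma>0$, the textures $\tau_i>0$ and the amplitude $a$ are unknown. We test $a=0$, and the SNR is $s=|a|^2\mathbf p^H\boldsymbol\Sigma^{-1}\mathbf p/\tau_0$.

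A detector is a measurable function $\phi(\mathbf X)\in[0,1]$, the probability of declaring a target. The ANMF thresholds

$$\Lambda=\frac{|\mathbf p^H\widehat{\boldsymbol\Sigma}^{-1}\mathbf x_0|^2}{(\mathbf p^H\widehat{\boldsymbol\Sigma}^{-1}\mathbf p)(\mathbf x_0^H\widehat{\boldsymbol\Sigma}^{-1}\mathbf x_0)}.\tag{2}$$

The FPE ($\beta=0$) and the shrinkage FPE of [9] ($\beta>0$) solve

$$\widehat{\boldsymbol\Sigma}=(1-\beta)\frac mN\sum_{i=1}^N\frac{\mathbf x_i\mathbf x_i^H}{\mathbf x_i^H\widehat{\boldsymbol\Sigma}^{-1}\mathbf x_i}+\beta\mathbf I.\tag{3}$$

Choose coordinates in which $\mathbf p=\mathbf e_m$, and let $\tilde{\mathbf x}_i$ consist of the first $m-1$ coordinates of $\mathbf x_i$. A detector is *affine-invariant* if

$$\phi(\mathbf B\mathbf X\mathbf D)=\phi(\mathbf X)\tag{4}$$

for all invertible diagonal $\mathbf D$ and all invertible $\mathbf B$ with $\mathbf B\mathbf p\in\mathbb C\mathbf p$. The ANMF with the FPE is an example.

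We call a detector *referenced* if (4) is required only for those $\mathbf B$ whose first row is also proportional to $\mathbf e_1^T$. The first coordinate is then the reference channel. These matrices include all invertible lower triangular matrices. By the Cholesky factorization, a referenced detector therefore performs exactly as it does for $\boldsymbol\Sigma=\mathbf I$, $\tau_i=1$ and $a=\sqrt s$. Write $E_s$ for expectation under these parameters.

Every referenced detector is thus exactly CFAR, with false alarm probability $E_0\phi$ and detection probability $E_s\phi$, whatever the covariance matrix and textures.

Throughout, we set

$$n=N+1,\qquad q=m-1,\qquad \nu=n-q=N-m+2.$$

## III. Main contribution

The main result states that the reference channel can always be turned into a gain. We first compute the likelihood ratio that governs referenced detectors.

Let $\Omega$ be the set of $\mathbf X$ for which all $m\times m$ minors, and all $q\times q$ minors of the first $q$ rows, are nonzero. Let $\Omega'\subset\Omega$ be the subset on which the first row has no zero entry. Both sets have full measure.

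For $\mathbf w\in(0,\infty)^n$, let $\Delta_d$ be the leading principal minor of order $d$ of $\sum_{i=0}^Nw_i\mathbf x_i\mathbf x_i^H$, and let $\Delta_d^0$ be its value at $w_0=0$. Define

$$\rho=\frac{\Delta_q^0}{\Delta_q},\qquad \varepsilon=\frac{\Delta_m^0}{\Delta_m},\qquad K=\frac{\prod_iw_i^m}{\Delta_q^{\,q}\Delta_m^{\,\nu}},\qquad J=\frac K{\Delta_1^{\,q}}.$$

We have $0<\varepsilon\le\rho\le1$. The functions $\rho,\varepsilon,J$ are unchanged by a common rescaling of the weights. Let $\mu$ be Haar measure on the weights modulo this rescaling, and put

$$\lambda_s(\rho,\varepsilon)=e^{-s\varepsilon}\sum_{k=0}^{\nu-1}\binom{\nu-1}{k}\frac{(s(\rho-\varepsilon))^k}{k!}.$$

Since $1+s\rho\le(\rho/\varepsilon)(1+s\varepsilon)$,

$$e^{-s\varepsilon}\le\lambda_s\le C(\rho/\varepsilon)^{\nu-1}e^{-s\varepsilon/2}.\tag{5}$$

**Proposition III.1.** *For $N\ge m\ge3$ and every referenced detector, $E_s\phi=E_0[\phi\,\ell_s]$, where*

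$$\ell_s(\mathbf X)=\frac{\int\lambda_s(\rho,\varepsilon)\,J\,d\mu}{\int J\,d\mu}.\tag{6}$$

*For an affine-invariant detector, the formula also holds with $K/\Delta_q$ in place of $J$.*

*Proof.* Let $V_d\subset\mathbb C^n$ be the span of the first $d$ rows of $\mathbf X$. A referenced detector is a function of the flag $\mathcal F=(V_1,V_q,V_m)$, which is uniformly distributed when $s=0$. At $\mathbf w=\mathbf 1$, the numbers $\rho$ and $\varepsilon$ are the squared distances from the basis vector of index $0$ to $V_q$ and $V_m$.

The target affects only the last row. Given the other rows, its projection on $V_q^\perp$ is a $\nu$-dimensional Gaussian vector with identity covariance and mean of squared norm $s\rho$. Its squared cosine with the mean direction is $1-\varepsilon/\rho$. Hence $\mathcal F$ has density

$$e^{-s\rho}\,{}_1F_1(\nu;1;s(\rho-\varepsilon))=\lambda_s$$

with respect to the uniform law, the equality being Kummer's transformation. In particular, for fixed $\rho$, the function $\lambda_s$ has mean one when $\varepsilon/\rho\sim\mathrm{Beta}(\nu-1,1)$.

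Let $\mathbf w\mathcal F$ be the flag of $\mathbf X\,\mathrm{diag}(\mathbf w)^{1/2}$. A linear map with Gram form $W$ on a $D$-dimensional space $E$ acts on $d$-dimensional subspaces with Jacobian $(\det W)^d\det(W|_V)^{-D}$. This is seen on the tangent space $\mathrm{Hom}(V,E/V)$. Apply it successively to $V_m\subset\mathbb C^n$, $V_q\subset V_m$ and $V_1\subset V_q$. The Jacobian of $\mathcal F\mapsto\mathbf w\mathcal F$ is then $j_{\mathbf w}(\mathcal F)=J(\mathbf w)/J(\mathbf 1)$.

The integral $Z(\mathcal F)=\int j_{\mathbf w}(\mathcal F)\,d\mu$ is finite on $\Omega'$ by (12) below. The chain rule gives $Z(\mathcal F)=j_{\mathbf w}(\mathcal F)Z(\mathbf w\mathcal F)$. Since $\phi(\mathbf w\mathcal F)=\phi(\mathcal F)$, a change of variables yields

$$E_0[\phi\ell_s]=\iint\phi(\mathcal F)\lambda_s(\mathcal F)\frac{j_{\mathbf w^{-1}}(\mathcal F)}{Z(\mathcal F)}\,d\mu\,d\mathcal F=E_s\phi.$$

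Omitting $V_1$ gives the affine-invariant formula. ∎

**Theorem III.1.** *Let $N>m\ge3$ and $0<\alpha<1$. Let $\phi_0$ be any affine-invariant detector with false alarm probability $\alpha$, and let $M(s)=1-E_s\phi_0$ be its miss probability.*

*(i) There are a referenced detector $\phi$ with false alarm probability exactly $\alpha$ and a number $\delta>0$ such that*

$$1-E_s\phi\le\big(1-\delta\min(s,1)\big)M(s)\qquad\text{for all }s>0.\tag{7}$$

*(ii) One has $M(s)\ge c(1+s)^{-(N-m+2)}$, whereas $\phi$ in (i) can be chosen with $1-E_s\phi=O(s^{-N})$. For the single pair $(m,N)=(3,4)$, the last bound is replaced by $O(s^{-\kappa})$ for every $\kappa<N$.*

*(iii) The exponent $N$ is optimal. For any detector with false alarm probability at most $\alpha$, the supremum of the miss probability over all parameters with SNR $s\ge1$ is at least $cs^{-N}$.*

*Proof.* We first study large SNR, and then prove the domination.

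### A. Behavior at large SNR

**Proposition III.2.**

*(a) On compact subsets of $\Omega'$, $\ell_s\le Cs^{-\kappa}$ with $\kappa=N$, or with any fixed $0\le\kappa<N$ if $(m,N)=(3,4)$.*

*(b) $M(s)\ge c(1+s)^{-\nu}$.*

*(c) Statement (iii) of the theorem holds.*

The proof is in Appendix A.

Exhaust $\Omega'$ by increasing compact sets, and let $\mathcal O_1\subset\mathcal O_2\subset\cdots$ be their orbits under the transformations that define referenced detectors. Let $\mathcal T$ be the convex set of referenced detectors that have $E_0\phi=\alpha$ and equal $1$ outside some $\mathcal O_i$.

The function $\ell_s$ is constant on orbits, so every $\phi\in\mathcal T$ has the decay claimed in (ii). It remains to find $\phi\in\mathcal T$ satisfying (7).

### B. Domination at every SNR

If $\phi_0$ is almost everywhere a function of the secondary data alone, replace it by the constant $\alpha$, which has the same performance. We may therefore assume that $\phi_0$ is not almost everywhere a $\{0,1\}$-valued function of the secondary data.

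Suppose that (7) fails for every $\phi\in\mathcal T$ and every $\delta>0$.

**Proposition III.3.** *There are a probability measure $\pi$ on $[0,\infty)$ and a number $\gamma\ge0$ such that, with*

$$\Psi(\rho,\varepsilon)=\int\frac{\lambda_s(\rho,\varepsilon)-e^{-s}}{\min(s,1)M(s)}\,d\pi(s),\qquad G=\frac{\int\Psi J\,d\mu}{\int J\,d\mu},\tag{8}$$

*one has $G\le\gamma$ almost everywhere on $\{\phi_0<1\}$ and $G\ge\gamma$ almost everywhere on $\{\phi_0>0\}$.*

The proof is in Appendix B. At $s=0$, the integrand defining $\Psi$ means its limit, $[1-\varepsilon+(\nu-1)(\rho-\varepsilon)]/M(0)$. The formula for $\lambda_s$, its mean, (5) and Proposition III.2(b) give three properties.

- **(P1)** $\Psi$ is continuous and $0\le\Psi\le C(\rho/\varepsilon)^{\nu-1}\varepsilon^{-\nu}$.
- **(P2)** $\Psi$ is strictly decreasing in $\varepsilon$, and vanishes exactly at $(1,1)$.
- **(P3)** For $\varepsilon/\rho\sim\mathrm{Beta}(\nu-1,1)$, the mean of $\Psi$ is a constant $\gamma_0\in(0,\infty]$ that does not depend on $\rho$.

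We now vary the reference channel. Call $\mathbf u\in\mathbb C^q$ *generic* for $\mathbf X\in\Omega$ if every $\mathbf u^H\tilde{\mathbf x}_i$ is nonzero, and set

$$H(\mathbf X,\mathbf u)=\int\frac{(\Psi-\gamma)\,K}{\big(\sum_iw_i|\mathbf u^H\tilde{\mathbf x}_i|^2\big)^q}\,d\mu.\tag{9}$$

This function is continuous, by (P1) and (14). Take an invertible $\mathbf B=\mathrm{diag}(\tilde{\mathbf B},1)$, where $\tilde{\mathbf B}$ has first row $\mathbf u^H$. Then $H(\mathbf X,\mathbf u)$ has the sign of $G(\mathbf B\mathbf X)-\gamma$.

Let $A^+$, respectively $A^-$, be the set of $\mathbf X\in\Omega$ such that $H\ge0$, respectively $H\le0$, for all generic $\mathbf u$. Both sets are closed in $\Omega$. Apply Proposition III.3 to $\mathbf B\mathbf X$ for a countable dense set of $\mathbf u$, and use $\phi_0(\mathbf B\mathbf X)=\phi_0(\mathbf X)$. Up to null sets, this gives

$$\{\phi_0>0\}\subset A^+,\qquad\{\phi_0<1\}\subset A^-.\tag{10}$$

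The union $A^+\cup A^-$ is closed and has full measure, so it equals $\Omega$. The next proposition constrains the intersection.

**Proposition III.4.** *Fix secondary data that occur in an element of $\Omega$. There is a set $\mathcal Y\subset\{\mathbf x_0:\mathbf X\in\Omega\}$, the complement of finitely many complex hyperplanes, with the following property. For each $1\le j\le N$ there is a real-analytic function $F_j\not\equiv0$ on $\mathcal Y$ such that*

*(a) $F_j(\mathbf x_0)=0$ whenever $\mathbf X\in A^+\cap A^-$;*

*(b) $F_j(\mathbf x_0+t\mathbf x_j)=F_j(\mathbf x_0)$ for $t\in\mathbb C$, whenever both points lie in $\mathcal Y$.*

The proof is in Appendix C.

The set $\mathcal Y$ is connected, so $F_j\ne0$ almost everywhere. Hence $A^+\cap A^-$ is null, and (10) gives $\phi_0=1_{A^+}$ almost everywhere.

Suppose that $F_j(\mathbf x_0)\ne0$. The complex line $\mathbf x_0+\mathbb C\mathbf x_j$ meets $\mathcal Y$ in the complement of a finite set, which is connected. By (a) and (b), this set avoids $A^+\cap A^-$. It therefore lies in exactly one of the two closed sets $A^\pm$.

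Thus, as a function of $\mathbf x_0$, the indicator $1_{A^+}$ is almost everywhere invariant under each translation $t\mathbf x_j$. The secondary vectors span $\mathbb C^m$, so this function is almost everywhere constant. This makes $\phi_0$ a $\{0,1\}$-valued function of the secondary data, which was excluded. ∎

**Corollary III.1.** *Let $N>m\ge3$, $s>0$ and $0<\alpha<1$. Among all detectors with false alarm probability at most $\alpha$, the worst-case detection probability at SNR $s$ is maximized by thresholding (6) at level $\alpha$, with $J$ replaced by*

$$\Big(\prod_iw_i^m\Big)\Delta_m^{-\nu}\prod_{d=1}^{m-1}\Delta_d^{-2}.\tag{11}$$

*No affine-invariant detector attains this maximum.*

*Proof.* Lower triangular $\mathbf B$ and diagonal $\mathbf D$ form a solvable, hence amenable, group. The Hunt–Stein theorem [12, Ch. 8], [14] states that a dominated testing problem invariant under such a group has an invariant maximin test.

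The proof of Proposition III.1, applied to the full flag $(V_1,\dots,V_m)$, gives the kernel (11). It is integrable because, in the notation of Appendix A, its exponents are $\min(k,m)(n-k)>0$. The Neyman–Pearson lemma gives the first claim. The second follows from (7), after raising the false alarm probability of the affine-invariant detector to $\alpha$ if necessary. ∎

**Remark III.1.**

- The condition $m\ge3$ is sharp. For $m=2$ the affine group in (4) is itself triangular, and the best affine-invariant detector at a given SNR is maximin.
- Unknown textures are essential. If all textures are equal, the likelihood ratio of the full flag is $\lambda_s$, which does not involve the reference channel.
- Inequality (7) holds for each value of the parameters. Strict domination therefore persists for random textures and fluctuating targets that are independent of the $\mathbf c_i$.
- The detector in (7) is obtained by a separation argument, which gives no numerical value for $\delta$. The maximin statistic of Corollary III.1 is explicit.

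## IV. Application to STAP detection

### A. Secondary data with a common texture

**Proposition IV.1.** *Assume that $\tau_1=\dots=\tau_N$, and require (4) only for $\mathbf D=\mathrm{diag}(d,1,\dots,1)$. Then Theorem III.1 holds for all $N\ge m\ge3$, with no exceptional pair. In particular, the ANMF with the SCM, although UMPI, is neither admissible nor maximin.*

*Proof.* Take $\mathbf w=(w,1,\dots,1)$ and $d\mu=dw/w$. The proof of Proposition III.1 is unchanged, and now

$$\rho\asymp\varepsilon\asymp(1+w)^{-1},\qquad J\asymp\min(w^m,w^{-N}),\qquad K/\Delta_q\asymp\min(w^m,w^{-\nu}).$$

With (5), these estimates give Proposition III.2(a) with $\kappa=N$, and also part (b). The proofs of part (c), Proposition III.3 and (10) are unchanged. The function $H$ is continuous because $\nu<N$.

The nonempty closed sets $A^\pm$ cover the connected set $\Omega$, so they meet. At a common point,

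$$\int_0^\infty(\Psi-\gamma)K\,(1+w\zeta)^{-q}\,\frac{dw}w=0,\qquad \zeta=\frac{|\mathbf u^H\tilde{\mathbf x}_0|^2}{\sum_{i\ge1}|\mathbf u^H\tilde{\mathbf x}_i|^2}.$$

Since $q\ge2$, the values of $\zeta$ fill an interval. By analyticity, the identity holds for all $\zeta>0$. Moreover,

$$\Gamma(q)\,\zeta^q(1+w\zeta)^{-q}=\int_0^\infty t^{q-1}e^{-t/\zeta}e^{-tw}\,dt.$$

Uniqueness of the Laplace transform, used twice, gives $\Psi=\gamma$ for all $w$. But by (P2), $\Psi$ is positive for $w>0$ and tends to zero as $w\to0$. This is a contradiction. ∎

In this model the gain at large SNR has a simple explanation. Let $\tilde{\mathbf S}=\sum_{i\ge1}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^H$, and define

$$R=\frac{|x_{0,1}|^2}{\tilde S_{11}\;\tilde{\mathbf x}_0^H\tilde{\mathbf S}^{-1}\tilde{\mathbf x}_0}.$$

Under $E_s$, the value of $\rho$ at $\mathbf w=\mathbf 1$ has the $\mathrm{Beta}(\nu,q)$ law of the loss factor of [15]. The ANMF misses strong targets when $\rho$ is small, and the unknown texture hides $\rho$. However, $V_1$ is uniform in $V_q$, which gives

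$$\frac R{1-R}=\rho\,\frac U{1-U},$$

where $U\sim\mathrm{Beta}(1,q-1)$ is independent of $(\rho,\varepsilon)$. So $R$ is a noisy measurement of $\rho$.

Consider the exactly CFAR rule that declares a target when $\Lambda>\eta_1$ or $R/(1-R)<\eta_2$, with $0<\eta_1<1$ and $\eta_2>0$. On $\{\Lambda\le\eta_1\}$, the ratio $\rho/\varepsilon=1+(1-\rho)\Lambda/(1-\Lambda)$ is bounded. By (5), the miss probability is at most

$$C\int_0^1\rho^{\nu-1}\Big(\frac\rho{\rho+\eta_2}\Big)^{q-1}e^{-cs\rho}\,d\rho=O(s^{-N}).$$

This explicit rule attains the optimal exponent. We do not claim that it dominates at low SNR.

### B. Under-sampled case

If $N<m$, the transformations in (4) have an orbit of full measure. Every affine-invariant detector is then almost everywhere constant. Shrinkage can be combined with exact CFAR here, using two standard devices: data splitting and reduced-dimension processing [16].

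Let $3\le d<L<N$. Compute (3) from $\mathbf x_{L+1},\dots,\mathbf x_N$ for at most $d$ values $\beta_k\in(1-(N-L)/m,1]$. The solutions exist almost surely and are unique [9]. From the same data, choose an $m\times d$ matrix $\mathbf T$ of full rank whose range contains the filters $\widehat{\boldsymbol\Sigma}(\beta_k)^{-1}\mathbf p$, with $\mathbf T^H\mathbf p=\mathbf e_d$.

**Proposition IV.2.** *Apply to $\mathbf T^H[\mathbf x_0,\dots,\mathbf x_L]$ a referenced detector with false alarm probability $\alpha$ and detection probability $P(\cdot)$. The resulting detector is exactly CFAR. Its detection probability is $E[P(s')]$, where $s'$ is at least the output SNR of the best shrinkage filter. The referenced detector can be chosen so that this probability exceeds $\alpha$ whenever $s>0$.*

*Proof.* Given $\mathbf T$, the projected data follow (1) with covariance $\mathbf T^H\boldsymbol\Sigma\mathbf T$. Their SNR $s'$ is the largest output SNR of a filter in the range of $\mathbf T$, and it is positive when $s>0$. For the last claim, apply Theorem III.1 in dimension $d$ to $\phi_0\equiv\alpha$. ∎

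## V. Conclusion

For $N>m\ge3$, no affine-invariant detector is admissible or maximin in compound-Gaussian clutter. This includes the ANMF with Tyler's estimator and the best invariant detector at any prescribed SNR. One reference channel gives strict improvement at every SNR with the same exact false alarm probability. It also raises the decay exponent of the miss probability from at most $N-m+2$ to the optimal value $N$. Two questions remain open: the size of the gain at moderate detection probabilities, and the construction of a dominating detector that is as cheap to compute as the FPE.

## Appendix A. Proof of Proposition III.2

Order the weights as $w_{(1)}\ge\dots\ge w_{(n)}$. Let $r$ be the rank of $w_0$, and put $t_k=w_{(k+1)}/w_{(k)}\in(0,1]$ for $1\le k\le N$. For each ordering, $d\mu=\prod_kdt_k/t_k$.

On $\Omega$, the Cauchy–Binet formula gives $\Delta_d\asymp w_{(1)}\cdots w_{(d)}$ for $d=q,m$. The same holds for $\Delta_d^0$ with $w_0$ omitted. On $\Omega'$ we also have $\Delta_1\asymp w_{(1)}$. With empty products equal to one, it follows that

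$$\rho\asymp\prod_{k=r}^qt_k,\qquad\varepsilon\asymp\prod_{k=r}^mt_k,\qquad K\asymp w_{(1)}^q\prod_kt_k^{e_k},\qquad J\asymp\prod_kt_k^{e_k},\tag{12}$$

where only the last estimate requires $\Omega'$, and

$$e_k=m(n-k)-q(q-k)_+-\nu(m-k)_+=\begin{cases}q+k(\nu-1),&k\le q,\\ m(n-k),&k\ge m.\end{cases}\tag{13}$$

All these exponents are at least $3$, and $e_1=N$. For $K/\Delta_q$, the exponents are $k\nu$ when $k\le q$ and are unchanged otherwise.

The assumption $N>m\ge3$ gives $3\le\nu<N$. Hence $e_k>\nu$ for $k\le q$, and $e_m=m(\nu-1)>2\nu-1$. Therefore

$$(\rho/\varepsilon)^{\nu-1}\varepsilon^{-\nu}\prod_kt_k^{e_k}\le C\prod_{k<r}t_k^{e_k}\prod_{k\ge r}t_k,\tag{14}$$

and the right side is $\mu$-integrable.

*(a)* By (5) and (12),

$$\lambda_s\le Ct_m^{1-\nu}\exp(-cs\,t_1\cdots t_m).$$

For $0\le\kappa\le N$ we have $\int_0^1t^{N-1}e^{-yt}\,dt\le Cy^{-\kappa}$. Integration in $t_1$ thus leaves

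$$\ell_s\le Cs^{-\kappa}\int t_m^{1-\nu}(t_2\cdots t_m)^{-\kappa}\prod_{k\ge2}t_k^{e_k}\frac{dt_k}{t_k}.$$

For $2\le k\le q$ we have $e_k>N$, so the integral converges if $\kappa<q(\nu-1)$. Finally,

$$q(\nu-1)-N=(m-2)(N-m)-1,$$

which is positive except at $(m,N)=(3,4)$, where it is zero.

*(b)* Use the kernel $K/\Delta_q$ in Proposition III.1, and let $s\ge1$. On the region $\{r=1,\ t_1\le1/s\}$ we have $\lambda_s\ge e^{-s\varepsilon}\ge c$. The kernel gives this region mass at least $cs^{-\nu}$. The likelihood ratio is therefore at least $cs^{-\nu}$ on compact subsets of $\Omega$.

Choose such a subset on which $1-\phi_0$ has positive integral. This gives $M(s)\ge cs^{-\nu}$. On $[0,1]$, the function $M$ is continuous and positive.

*(c)* Draw independently $a\sim\mathcal{CN}(0,1)$ and a standard Gaussian vector $\mathbf v$ in $\mathbf p^\perp$. Take

$$\boldsymbol\Sigma=\mathbf I+s\mathbf v\mathbf v^H,\qquad\tau_0=|a|^2/s,\qquad\tau_1=\dots=\tau_N=1.$$

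The SNR is $s$. Since $\boldsymbol\Sigma\ge\mathbf I$, the density of the secondary data is at least $(1+s\|\mathbf v\|^2)^{-N}$ times their white density. Also, $\mathbf x_0$ has the law of $a(\mathbf p+g\mathbf v+s^{-1/2}\mathbf n)$, with $g$ and $\mathbf n$ independent standard Gaussians.

Let $\chi(\mathbf x_0)$ be the mean of $1-\phi$ over white secondary data. For $s\ge1$, the average miss probability is at least

$$s^{-N}E\big[(1+\|\mathbf v\|^2)^{-N}\chi(\mathbf x_0)\big].$$

Because $\alpha<1$, the function $\chi$ has positive integral over some compact subset of $\{x_{0,m}\ne0\}$. Condition on values with $1\le|g|\le2$ and $\|\mathbf n\|\le1/2$. The map $(a,\mathbf v)\mapsto\mathbf x_0$ is then a diffeomorphism from $\{a\neq0\}$ onto $\{x_{0,m}\ne0\}$. On the compact set, its inverse is bounded and has Jacobian bounded below, uniformly in $s,g,\mathbf n$. The expectation is therefore bounded below by a positive constant. ∎

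## Appendix B. Proof of Proposition III.3

Put

$$g_s=\frac{\ell_s-e^{-s}}{\min(s,1)M(s)}\ge0,$$

extended by continuity at $s=0$. We have $|\lambda_s-e^{-s}|\le Cs$ for $s\le1$, and we may take $\kappa>\nu$ in Proposition III.2. Hence $g_s$ is bounded on each $\mathcal O_i$, uniformly in $s$.

For a referenced detector with $E_0\phi=\alpha$, define

$$D_\phi(s)=E_0[(\phi-\phi_0)g_s]=\frac{E_s\phi-E_s\phi_0}{\min(s,1)M(s)}.$$

This function is continuous on $[0,\infty)$. If $\phi\in\mathcal T$, it tends to $1$ at infinity by Proposition III.2, so it belongs to $C[0,\infty]$. If it were strictly positive on $[0,\infty]$, (7) would hold.

The convex set $\{D_\phi:\phi\in\mathcal T\}$ is therefore disjoint from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ on $[0,\infty]$ with

$$\int D_\phi\,d\pi\le0\qquad\text{for all }\phi\in\mathcal T.\tag{15}$$

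Now let $\phi=\phi_0+\psi$ be a referenced detector, where $E_0\psi=0$ and $\psi$ is supported in some $\mathcal O_l$. Enlarge $l$ so that $E_0[\phi1_{\mathcal O_l}]>0$. For $i\ge l$, set

$$\phi^{(i)}=\phi+(1-\phi)1_{\mathcal O_i^c}-\eta_i\,\phi1_{\mathcal O_l},$$

with $\eta_i\ge0$ chosen so that $E_0\phi^{(i)}=\alpha$. Then $\eta_i\to0$, and $\phi^{(i)}\in\mathcal T$ for large $i$. In particular, $\mathcal T$ is nonempty.

Since $g_s$ is nonnegative and bounded on $\mathcal O_l$, we have $D_{\phi^{(i)}}\ge D_\phi-C\eta_i$ on $[0,\infty)$. Passing to the limit in (15) gives

$$\pi(\{\infty\})+\int_{[0,\infty)}E_0[\psi g_s]\,d\pi(s)\le0.$$

The choice $\psi=0$ shows that $\pi(\{\infty\})=0$. Fubini's theorem then gives $E_0[\psi G]\le0$, where $G=\int g_s\,d\pi$ is the function in (8).

Take $\psi=b_1(1-\phi_0)1_{S_1}-b_2\phi_01_{S_2}$, where $S_1,S_2$ are invariant subsets of some $\mathcal O_l$ and $b_1,b_2\in(0,1]$ balance the null means. Choosing $S_1$ and $S_2$ inside upper and lower level sets of $G$ shows that

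$$\operatorname*{ess\,sup}_{\{\phi_0<1\}}G\le\operatorname*{ess\,inf}_{\{\phi_0>0\}}G.$$

Both sets have positive measure because $0<\alpha<1$. Any $\gamma$ between the two values works. ∎

## Appendix C. Proof of Proposition III.4

Since $q\ge2$, the vectors $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_N$ are pairwise non-parallel. For each $j$, choose $\mathbf u_j$ orthogonal to $\tilde{\mathbf x}_j$ and to no other secondary vector. Let $\mathcal Y$ be the set of $\mathbf x_0$ such that $\mathbf X\in\Omega$ and all $\mathbf u_j^H\tilde{\mathbf x}_0$ are nonzero.

Fix $j$. Write $w=w_j$, and normalize the remaining weights $\mathbf w'$ to have sum one. Then $d\mu=(dw/w)\,d\mu'(\mathbf w')$, where $\mu'$ is the analogous Haar measure for $\mathbf w'$.

**Step 1: definition and analyticity of $F_j$.** For $w\ge1$ we have $t_1\asymp1/w$, $r\ge2$ and $w_0\asymp\prod_{2\le k<r}t_k$. Using (12), (14) and $e_k\ge3$, we obtain

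$$w_0^{-2}(\rho/\varepsilon)^{\nu-1}\varepsilon^{-\nu}\,w^{\nu-1}K\le C\prod_{k\ge2}t_k.\tag{16}$$

The right side depends only on $\mathbf w'$ and is $\mu'$-integrable.

As $w\to\infty$, the quantities $\rho$, $\varepsilon$ and $w^{\nu-1}K$ have positive limits $\rho_\infty$, $\varepsilon_\infty$ and $K_\infty$. These limits are obtained by keeping, in each Cauchy–Binet sum, only the minors that contain column $j$. They also satisfy (16). Define

$$F_j(\mathbf x_0)=\int\big(\Psi(\rho_\infty,\varepsilon_\infty)-\gamma\big)K_\infty\,b_0^{-N}\,d\mu',\qquad b_0=\sum_{i\ne j}w_i|\mathbf u_j^H\tilde{\mathbf x}_i|^2\asymp1.$$

Adding $t\mathbf x_j$ to $\mathbf x_0$ changes neither $b_0$ nor a minor containing column $j$. This proves (b).

For analyticity, treat $\mathbf x_0$ and its conjugate as independent complex variables near a point of $\mathcal Y$. On a small neighborhood, each squared minor and each term of $b_0$ changes by a factor arbitrarily close to one. The same is true of their positive combinations, uniformly in $\mathbf w'$, and hence of $\rho_\infty$, $\varepsilon_\infty$, $K_\infty$ and $b_0$.

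The upper bounds in (5) and (P1) consequently persist in modulus, with different constants. The integrand is holomorphic and is dominated through (16). Thus $F_j$ is real-analytic.

**Step 2: proof of (a).** Choose $\mathbf v$ with $\mathbf v^H\tilde{\mathbf x}_j=1$. For small $t>0$, the vector $\mathbf u_j+t\mathbf v$ is generic, and

$$h(t):=H(\mathbf X,\mathbf u_j+t\mathbf v)=\iint(\Psi-\gamma)K\,(wt^2+b_t)^{-q}\,\frac{dw}w\,d\mu'.$$

Here $b_t=\sum_{i\ne j}w_i|(\mathbf u_j+t\mathbf v)^H\tilde{\mathbf x}_i|^2$ is a quadratic polynomial in $t$ with bounded coefficients, and $b_t\ge c$.

Put $d=2\nu-1$. On the complex disc with center $t$ and radius $c\,(t+(1+w)^{-1/2})$, with $c$ small, the polynomial $t'\mapsto wt'^2+b_{t'}$ has modulus at least a constant times $1+wt^2$. Cauchy's estimate gives

$$\big|\partial_t^d(wt^2+b_t)^{-q}\big|\le C(1+w)^{d/2}(1+wt^2)^{-q-d/2}.\tag{17}$$

This estimate and its lower-order analogues justify differentiation under the integral.

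The region $w\le1$ contributes $O(1)$ to $h^{(d)}(t)$, because $|\Psi-\gamma|K$ is integrable there by (14). On $w\ge1$, substitute $x=t\sqrt w$. The contribution of this region to $t\,h^{(d)}(t)$ is

$$2\int\!\!\int_t^\infty\big[(\Psi-\gamma)w^{\nu-1}K\big]\,\big[w^{-d/2}\partial_t^d(wt^2+b_t)^{-q}\big]_{w=x^2/t^2}\,dx\,d\mu'.$$

Both brackets are evaluated at $w=x^2/t^2$. As $t\to0$, the first tends to $(\Psi(\rho_\infty,\varepsilon_\infty)-\gamma)K_\infty$ and the second to $\partial_x^d(x^2+b_0)^{-q}$. Dominated convergence applies, by (16) and (17). Moreover,

$$\int_0^\infty\partial_x^d(x^2+b_0)^{-q}\,dx=-(2\nu-2)!\binom{-q}{\nu-1}b_0^{-N},$$

because $q+\nu-1=N$. Hence

$$\lim_{t\downarrow0}t\,h^{(d)}(t)=-2(2\nu-2)!\binom{-q}{\nu-1}F_j(\mathbf x_0).$$

The constant is nonzero. If $\mathbf X\in A^+\cap A^-$, then $h$ vanishes for all small $t>0$, and so $F_j(\mathbf x_0)=0$.

**Step 3: $F_j$ is not identically zero.** Fix a point of $\mathcal Y$ with last coordinate $z_0$, and let this coordinate $z$ vary. The update formula for a weighted least-squares residual gives

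$$\Delta_m=w_0\Delta_q^0\,\big(v+|z-\eta|^2\big),\qquad\frac\varepsilon\rho=\frac v{v+|z-\eta|^2}.$$

Here $v=\Delta_m^0/(\rho w_0\Delta_q^0)$, and $\eta$ is the weighted prediction of $z$ from the secondary data. The quantities $v,\eta,\rho,\Delta_q$ do not depend on $z$. These identities pass to the limit $w\to\infty$ after the minors are divided by $w$, and we keep the letters $v,\eta$ for the limits.

Put $T=v+|z_0-\eta|^2$. By (12),

$$T\asymp\frac{w_{(m)}}{\min(w_0,w_{(m)})}\le\frac C{w_0}.$$

We can write $K_\infty b_0^{-N}=W(\mathbf w')f_{\mathbf w'}(z)$, where $f_{\mathbf w'}$ is the probability density on $\mathbb C$ proportional to $(v+|z-\eta|^2)^{-\nu}$. Integration in $z$ shows that

$$W\le C\,T\,\big[(\rho_\infty/\varepsilon_\infty)^{\nu-1}K_\infty\big]_{z=z_0}.$$

Under $f_{\mathbf w'}$, the ratio $\varepsilon_\infty/\rho_\infty$ has the $\mathrm{Beta}(\nu-1,1)$ law, and

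$$E_f|z-z_0|^2=|z_0-\eta|^2+\frac v{\nu-2}\le T.$$

By (16), $\int W(1+T)\,d\mu'<\infty$.

Suppose that $F_j\equiv0$. For almost every $z$,

$$\int\Psi\,Wf_{\mathbf w'}(z)\,d\mu'=\gamma\int Wf_{\mathbf w'}(z)\,d\mu'.\tag{18}$$

Integrating in $z$ and using (P3) gives $\gamma_0=\gamma$. Multiplying (18) by $|z-z_0|^2$ before integrating gives

$$\int W\,E_f\big[\Psi\,|z-z_0|^2\big]\,d\mu'=\gamma\int W\,E_f|z-z_0|^2\,d\mu'<\infty.\tag{19}$$

By (P2), $\Psi$ is a strictly increasing function of $|z-\eta|$, and its mean is $\gamma$. The mean of $|z-z_0|^2$ over a circle centered at $\eta$ is also strictly increasing in the radius. Chebyshev's association inequality therefore gives

$$E_f\big[\Psi\,|z-z_0|^2\big]>\gamma\,E_f|z-z_0|^2$$

for every $\mathbf w'$. This contradicts (19). ∎
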